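\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\begin{document}

\title{A short proof of uniform consistency in the time-varying $\beta$-model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of existence and uniform consistency for the kernel-smoothed estimator of Du, Qu, Yan and Zhang in the time-varying directed $\beta$-model.
We maximize the likelihood over a cube and count edges to show that the constraint is inactive.
This gives existence and the error bound together, with no Newton iteration and no matrix inverse.
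It also lowers the powers $Q^6$ and $Q^3$ of the inverse edge variance, in the original hypothesis and conclusion, to $Q\log Q$.
The original theorem is false as printed, chiefly because its rate omits a design bias.
We identify that term, prove the corrected theorem, and justify the corrections by counterexamples.

\vskip 5pt \noindent
\textbf{Key words}: $\beta$-model; Design bias; Dynamic networks; Kernel smoothing; Uniform consistency
\end{abstract}

\section{Introduction}
\label{sec:intro}

The $\beta$-model describes a network through its degrees.
Since its dimension grows with the number of nodes, even the existence and consistency of its maximum likelihood estimator (MLE) need special arguments.
For a single network, the available results include consistency \citep{chatterjee2011}, existence criteria \citep{rinaldo2013}, asymptotic normality \citep{yan2013} and a theory for directed edges \citep{yan2016}.
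\citet{du2023} let the parameters of the directed model vary with time and estimate them by kernel smoothing.
Their main theorem (Theorem 1 there) asserts that the estimator exists and bounds its error uniformly over nodes and times.
Its proof follows \citet{yan2016}: it combines a convergence theorem for Newton's method with an entrywise approximation to the inverse Jacobian.

This paper does three things.
First, it replaces both of these tools by one elementary lemma, which gives existence and the error bound in the same step.
Second, it improves the dependence on the largest inverse edge variance $Q$, from $Q^6$ in the hypothesis and $Q^3$ in the bound to at most $Q\log Q$ in both.
Third, it corrects the statement, which is false as printed.
The error contains an explicit design bias, and the printed rate is valid only for what remains after this term is removed.
Small repairs are also needed for very narrow bandwidths, irregular kernels and two-node networks.
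Apart from calculus, our proof uses only the inequalities of Bernstein and Hoeffding.

The closest earlier arguments concern the Bradley--Terry model.
The idea of counting the vertices whose error is near the maximum or the minimum is due to \citet{simons1999}.
\citet{han2020} and \citet{han2023} developed it into a chaining argument over level sets and their cuts.
For general comparison graphs, \citet{yang2026} contract level sets about a median, and \citet{han2026} combine electrical flows with a surrogate likelihood.
The bounds of \citet{han2023} and \citet{yang2026} are already linear in their analogue of $Q$.
They establish existence separately, and they lose a factor $\log n$ by iterating over levels.
Our lemma borrows the counting idea and the language of flows from this literature.
What we add is that the optimality conditions on a cube have exactly the signs that the count requires, so existence needs no separate proof, and that two level sets suffice here.
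Fitting a static model to smoothed data was also the approach of \citet{bong2020} to dynamic rankings.
The design bias of kernel averages is classical \citep{fan1992}, as is the reduction of a kernel of bounded variation to intervals \citep{stute1982}.

Section \ref{sec:method} recalls the model and the estimator and states the results.
Section \ref{sec:examples} contains the counterexamples, and Section \ref{sec:discussion} some closing comments.
The full proof is in the Appendix.

\subsection{Notation}

Write $[n]=\{1,\ldots,n\}$ and $\|x\|_\infty=\max_i|x_i|$.
A dot denotes a derivative in time, and $|I|$ is the length of an interval $I$.
Limits are taken as $N\to\infty$.
The objects $a,b,f,K$ introduced below are fixed, and everything else may depend on $N$.
We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ depending only on $a,b,f,K$.
The logistic function is $\sigma(x)=e^x/(1+e^x)$.
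Since $|(\log\sigma')'|=|1-2\sigma|\le1$,
\begin{equation}
\label{eq:logistic}
\sigma'(x+y)\ge e^{-|y|}\sigma'(x).
\end{equation}

\section{Method and results}
\label{sec:method}

\subsection{Data structure and the model}

The observation times $T_1,\ldots,T_N$ are independent with density $f$ on $[a,b]$, and we put $f=0$ elsewhere.
At each time we see a directed graph on $[n]$ without loops.
Given the times, the edge indicators $A_{ij}(T_\ell)$, $i\ne j$, $\ell\in[N]$, are independent Bernoulli variables with means $\sigma(\alpha_i^*(T_\ell)+\beta_j^*(T_\ell))$.
Every parameter vector is normalized by $\beta_n=0$ and written as $\theta=(\alpha_1,\ldots,\alpha_n,\beta_1,\ldots,\beta_{n-1})^\top$.
We assume $n\ge3$ throughout, because for $n=2$ two edge probabilities cannot identify three parameters.

\subsection{Parameter estimation}

Let $K$ be an even kernel that vanishes outside $[-1,1]$ and has integral one.
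Given a bandwidth $h$ and a time $t$, put $x_\ell=(T_\ell-t)/h$.
The estimator $\hat\theta(t)$ of \citet{du2023} solves
\begin{equation}
\label{eq:estimating}
\begin{aligned}
\sum_{\ell}K(x_\ell)\sum_{j:j\ne i}\{A_{ij}(T_\ell)-\sigma(\alpha_i+\beta_j)\}&=0,\qquad i\in[n],\\
\sum_{\ell}K(x_\ell)\sum_{i:i\ne j}\{A_{ij}(T_\ell)-\sigma(\alpha_i+\beta_j)\}&=0,\qquad j\in[n-1].
\end{aligned}
\end{equation}
The equation for $j=n$ follows from the others.
When $\sum_\ell K(x_\ell)\ne0$, define
\[
w_\ell=\frac{K(x_\ell)}{\sum_k K(x_k)},\qquad
\bar A(t)=\sum_\ell w_\ell A(T_\ell),\qquad
m(t)=\sum_\ell w_\ell\,(T_\ell-t).
\]
Then \eqref{eq:estimating} says that the array $(\sigma(\alpha_i+\beta_j))_{i\ne j}$ has the same row and column sums as $\bar A(t)$.
The snapshots that enter $\bar A(t)$ are centered at $t+m(t)$ rather than at $t$.
The offset $m(t)$ depends only on the observation times.

\subsection{Theoretical properties of the estimator}

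Define
\[
Q=\sup_{t\in[a,b]}\max_{i\ne j}\frac1{\sigma'(\alpha_i^*(t)+\beta_j^*(t))}\ge4 .
\]
The first two conditions below are those of \citet{du2023}, who write $Q_{Nnh}$ and $C_{Nn}$ for our $Q$ and $C$.

\begin{condition}
\label{cond:theta}
The curve $\theta^*$ has two continuous derivatives, with $\|\dot\theta^*(t)\|_\infty\le C$ and $\|\ddot\theta^*(t)\|_\infty\le C$ on $[a,b]$.
The bound $C>0$ may diverge, but $Ch\to0$.
\end{condition}

\begin{condition}
\label{cond:f}
On $[a,b]$, the density $f$ is positive and has two continuous derivatives.
\end{condition}

\begin{condition}
\label{cond:K}
The kernel has bounded variation, and $\kappa:=\min_{0\le y\le1}\int_{-y}^1K(x)\,dx>0$.
\end{condition}

\begin{remark}
\label{rem:kernel}
Every nonnegative kernel of bounded variation satisfies Condition \ref{cond:K} with $\kappa=1/2$.
This includes the Epanechnikov kernel used by \citet{du2023}.
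For signed kernels, $\kappa>0$ keeps the total weight positive near the endpoints, a property that their proof also uses.
They state no regularity condition on $K$, but one is needed.
Indeed, redefine $K$ as zero on a symmetric dense $G_\delta$ set $G$ of measure zero.
By Baire's theorem, $\bigcap_\ell(T_\ell+hG)$ contains some $t\in[a,b]$, and at this $t$ every equation in \eqref{eq:estimating} reads $0=0$.
\end{remark}

We first recall the original statement, leaving out two fixed constants that do not affect orders of magnitude.
Put
\[
r=\sqrt{\frac{\log(Nnh)}{Nnh}}+Ch^2 .
\]
Theorem 1 of \citet{du2023} assumes Conditions \ref{cond:theta} and \ref{cond:f}, $h\to0$, $Nh\to\infty$ and $Q^6r\to0$, with $n$ fixed or divergent.
It claims that $\hat\theta(t)$ exists and that, for $I=[a,b]$,
\begin{equation}
\label{eq:printed}
\sup_{t\in I}\|\hat\theta(t)-\theta^*(t)\|_\infty=O_p(Q^3r).
\end{equation}

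We allow any nonrandom closed interval $I\subseteq[a,b]$, and set $M=N(h+|I|)$.
Thus $M\asymp N$ for the whole period and $M=Nh$ for a single time.

\begin{theorem}
\label{thm:main}
Let Conditions \ref{cond:theta}--\ref{cond:K} hold, with $h\to0$, $Nh\to\infty$ and $Nh\ge c_0\log M$, where $c_0\ge1$ is a sufficiently large constant depending only on $a,b,f,K$.
Put
\[
\varepsilon=\sqrt{\frac{\log(nM)}{Nnh}}+Ch^2\log Q,
\]
and suppose that $Q\varepsilon\to0$.
Then, with probability tending to one, for all $t\in I$ the equations \eqref{eq:estimating} have a unique solution, and
\begin{equation}
\label{eq:main}
\big\|\hat\theta(t)-\theta^*(t)-m(t)\dot\theta^*(t)\big\|_\infty\lesssim Q\varepsilon .
\end{equation}
On the same event, $|m(t)|\lesssim h$ for $t\in I$, and
\begin{equation}
\label{eq:offset}
|m(t)|\lesssim h^2+\sqrt{h\log(M)/N}\qquad\text{for } t\in I\cap[a+h,b-h].
\end{equation}
\end{theorem}

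The proof has a deterministic part and a probabilistic part.
Lemma \ref{lem:cube} shows that changing each expected degree by at most $(n-1)\delta$ moves the parameters by $O(Q\delta)$.
Lemma \ref{lem:sums} controls kernel sums by a union bound over intervals.
A Taylor expansion links the two.

To compare Theorem \ref{thm:main} with \eqref{eq:printed}, define the design bias
\[
B_I=\sup_{t\in I}|m(t)|\,\|\dot\theta^*(t)\|_\infty
\]
and consider bandwidths for which
\begin{equation}
\label{eq:bandwidth}
Nh\ge c_0\log M\qquad\text{and}\qquad \log M=O\{\log(Nnh)\}.
\end{equation}
For a single time, \eqref{eq:bandwidth} follows from $Nh\to\infty$.
For $I=[a,b]$, it holds whenever $Nh\ge N^\gamma$ for some fixed $\gamma>0$.

\begin{corollary}
\label{cor:printed}
Assume Conditions \ref{cond:theta}--\ref{cond:K}, $h\to0$, $Nh\to\infty$ and \eqref{eq:bandwidth}.
Suppose that $Q^6r\to0$, or merely that $rQ\log Q\to0$.
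Then $\hat\theta$ exists and is unique throughout $I$ with probability tending to one, and
\begin{equation}
\label{eq:exact}
\sup_{t\in I}\|\hat\theta(t)-\theta^*(t)\|_\infty=B_I+O_p(rQ\log Q)=o_p(1).
\end{equation}
Hence \eqref{eq:printed} holds if and only if $B_I=O_p(Q^3r)$.
In particular, it holds
\begin{enumerate}
\item[(i)] on $I=[a+h,b-h]$, if $n$ is fixed, or $\sqrt n\,Ch=O(Q^3)$, or $\log N=O(Nh^3)$;
\item[(ii)] on $I=[a,b]$, if $Ch=O(Q^3r)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Under Condition \ref{cond:K} and \eqref{eq:bandwidth}, the corollary recovers existence and uniform consistency on all of $[a,b]$, and it recovers the printed rate in every case in which that rate is true.
Section \ref{sec:examples} shows that $B_I$ cannot be dropped, and that neither half of \eqref{eq:bandwidth} can be.
\end{remark}

\section{Counterexamples}
\label{sec:examples}

Throughout this section $[a,b]=[0,1]$, $f=1$ on $[0,1]$, $C=1$, and $K$ is nonnegative with bounded variation.
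In each example $Q$ is constant and $r\to0$.
All the original hypotheses therefore hold, and \eqref{eq:printed} would give an error of $O_p(r)$.
The proof of Theorem \ref{thm:main} does not use this section.

\subsection{Example 1: Bias at an endpoint}

Take $\alpha_i^*(t)=t$, $\beta_j^*(t)=0$, $n=3$ and $h=N^{-1/5}$, so that $r\asymp N^{-2/5}\sqrt{\log N}$.
By Lemma \ref{lem:sums}, $m(0)/h\to2\int_0^1xK(x)\,dx>0$ in probability.
By \eqref{eq:exact} with $I=\{0\}$, the error at $t=0$ has exact order $N^{-1/5}$, which is not $O_p(r)$.

\subsection{Example 2: Bias at an interior time}

Keep the same curves, and take $n=N$ and $h=(Nn)^{-1/5}=N^{-2/5}$, the bandwidth suggested by \citet{du2023}.
Then $r\asymp N^{-4/5}\sqrt{\log N}$.
At $t=1/2$ the variables $x_\ell K(x_\ell)$ are independent, bounded and centered, with variance $h\int x^2K^2$.
Lindeberg's theorem gives
\[
\sqrt{N/h}\;m(1/2)=\frac{(Nh)^{-1/2}\sum_\ell x_\ell K(x_\ell)}{(Nh)^{-1}\sum_\ell K(x_\ell)}
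\ \xrightarrow{\ d\ }\ \mathcal N\Big(0,\int x^2K^2\Big).
\]
By \eqref{eq:exact}, the error at $t=1/2$ has exact order $\sqrt{h/N}=N^{-7/10}$, which again is not $O_p(r)$.
All edges share the same observation times, so adding nodes does not reduce this part of the error.

\subsection{Example 3: Empty windows}

Take $\theta^*=0$, $n=N$ and $Nh=\frac14\log N$.
Choose $k=\lfloor1/(3h)\rfloor$ disjoint windows $[t-h,t+h]$ in $[0,1]$.
Each contains no observation time with probability $p=(1-2h)^N\sim N^{-1/2}$.
Two given windows are both empty with probability $(1-4h)^N\le p^2$.
The number of empty windows thus has mean $kp\to\infty$ and variance at most $kp$, so it is positive with probability tending to one.
At the center of an empty window every vector solves \eqref{eq:estimating}, and the estimator is not defined.

\subsection{Example 4: The logarithmic factor}

Take $\theta^*=0$, $n=3$, $K=1/2$ on $[-1,1]$ and $Nh=(\log N)^2$.
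Then $B_I=0$ and $r\asymp\sqrt{\log\log N}/\log N$.
Choose $k=N^{1-o(1)}$ disjoint windows as in Example 3, and condition on the times.
The numbers of edges sent by node 1 in these windows are independent.
Each has a $\mathrm{Bin}(L,1/2)$ law, where $L$ is twice the number of times in the window.
By Lemma \ref{lem:sums}, with probability tending to one, $L\asymp(\log N)^2$ in all windows.

The binomial mass at an integer $j\in[0,L]$ is at least $(L+1)^{-1}e^{-LD}$, where $D\le4(j/L-1/2)^2$ is the Kullback--Leibler divergence of Bernoulli$(j/L)$ from Bernoulli$(1/2)$ \citep[Theorem 11.1.4]{cover2006}.
For $j=\lceil L/2+\sqrt{L\log N}/4\rceil$, this is at least $N^{-1/4-o(1)}$.
So, with probability tending to one, some window has exactly this count.
At its center $t$, the first equation in \eqref{eq:estimating} gives
\[
\frac jL=\frac{\sigma(\hat\alpha_1+\hat\beta_2)+\sigma(\hat\alpha_1)}2\le\frac12+\frac12\|\hat\theta(t)\|_\infty .
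\]
Hence $\|\hat\theta(t)\|_\infty\gtrsim(\log N)^{-1/2}$, which is of larger order than $r$.

\section{Discussion}
\label{sec:discussion}

In the original argument, existence requires a stronger condition on $Q$ than consistency does, because the factor $Q^3$ enters the convergence criterion for Newton's method twice.
Here the same quantity $Q\varepsilon$ governs both.
We do not claim that its dependence on $Q$ is optimal, since Hoeffding's inequality ignores the small variance of rare edges.

Two further questions lie outside this paper.
The first is removal of the design bias.
Local linear weights \citep{fan1992} make $m(t)$ vanish identically, but they define a different estimator.
The second is asymptotic normality, the subject of Theorem 2 of \citet{du2023}.
Example 2 suggests that for growing $n$ the centering should include $m(t)\dot\theta^*(t)$.

\section*{Appendix: Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:printed}}

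All arrays below are indexed by the pairs $i\ne j$ in $[n]$.

\begin{lemma}
\label{lem:cube}
Let $n\ge3$, and let $\theta$ satisfy $\sigma'(\alpha_i+\beta_j)\ge1/q>0$ for all $i\ne j$.
Let $P$ be a real array whose row and column sums are within $(n-1)\delta$ of those of $(\sigma(\alpha_i+\beta_j))$, where $0<8q\delta\le1$.
Then there is exactly one $\hat\theta$ for which $(\sigma(\hat\alpha_i+\hat\beta_j))$ has the row and column sums of $P$, and $\|\hat\theta-\theta\|_\infty\le24q\delta$.
\end{lemma}

\begin{proof}
Put $s=8q\delta$.
For $z\in\mathbb R^{2n}$, let $y_{ij}=\alpha_i+\beta_j+z_i-z_{n+j}$ and
\[
\Phi(z)=\sum_{i\ne j}\big\{\log(1+e^{y_{ij}})-P_{ij}y_{ij}\big\}.
\]
Let $z$ minimize $\Phi$ over the cube $[0,3s]^{2n}$.
We claim that $\max z-\min z<3s$.
Granting this, we can move $z$ into the interior of the cube by adding a constant to all coordinates, which does not change $\Phi$.
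Hence $\nabla\Phi(z)=0$, which says that $(\sigma(y_{ij}))$ and $P$ have the same row and column sums.
Then $\hat\alpha_i=\alpha_i+z_i-z_{2n}$ and $\hat\beta_j=\beta_j-z_{n+j}+z_{2n}$ give a solution within $3s$ of $\theta$.

To prove the claim, form the bipartite graph on $[2n]$ that joins $i$ to $n+j$ whenever $i\ne j$.
Regard $z_u$ as the height of vertex $u$, and define the flow $\varphi_{uv}$ from $u$ to $v$ by
\[
\varphi_{i,n+j}=-\varphi_{n+j,i}=\sigma(y_{ij})-\sigma(\alpha_i+\beta_j).
\]
Flow runs downhill: $\varphi_{uv}\ge0$ if $z_u\ge z_v$.
Call an edge \emph{steep} if its ends differ in height by at least $s$.
By \eqref{eq:logistic} and $s\le1$, a steep edge carries at least $(1-e^{-s})/q>s/(2q)=4\delta$.

By the hypothesis on $P$, the net outflow $\sum_v\varphi_{uv}$ of $u$ is within $(n-1)\delta$ of $\partial\Phi/\partial z_u$.
By minimality, this derivative is $\le0$ if $z_u>0$, and $\ge0$ if $z_u<3s$.
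So each vertex of $H=\{u:z_u>2s\}$ has net outflow at most $(n-1)\delta$, and each vertex of $L=\{u:z_u<s\}$ has net inflow at most $(n-1)\delta$.

Suppose the claim fails, so that some vertex has height $3s$ and another has height $0$.
The former receives no flow, so fewer than $(n-1)/4$ of its $n-1$ edges are steep.
It therefore has more than $3(n-1)/4\ge n/2$ neighbors in $H$.
Thus $H$ contains a majority of one side of the graph, and by symmetry so does $L$.
The two sides differ, because $H$ and $L$ are disjoint.
Hence at least $\frac{n+1}2\cdot\frac{n-1}2$ edges join $H$ to $L$.
All are steep, so together they carry more than $(n^2-1)\delta$.
No flow enters $H$ from outside, and flows within $H$ cancel, so summing the net outflows over $H$ gives
\[
(n^2-1)\delta<|H|\,(n-1)\delta .
\]
Thus $|H|>n+1$, and likewise $|L|>n+1$.
There are only $2n$ vertices, so the claim follows.

For uniqueness, let two solutions have logits $y_{ij}$ and $\tilde y_{ij}$.
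Since $y_{ij}-\tilde y_{ij}$ is a row term plus a column term,
$\sum_{i\ne j}\{\sigma(y_{ij})-\sigma(\tilde y_{ij})\}(y_{ij}-\tilde y_{ij})=0$.
As $\sigma$ is strictly increasing, $y=\tilde y$.
The logits determine $\hat\beta_j=y_{ij}-y_{in}$, for any $i\notin\{j,n\}$, and then each $\hat\alpha_i$.
\end{proof}

Let $\xi_{v\ell}$, $v\in[2n]$, be the $n$ out-degrees and $n$ in-degrees of $A(T_\ell)$, each centered at its conditional mean given the times.
We use two standard bounds for a sum $Z$ of $k$ independent Bernoulli variables \citep[Chapter 2]{boucheron2013}.
The probability that $|Z-\mathbb EZ|>x$ is at most $2\exp\{-x^2/(2\mathbb EZ+x)\}$ (Bernstein), and at most $2\exp(-2x^2/k)$ (Hoeffding).

\begin{lemma}
\label{lem:sums}
Let $f$ be bounded, $Nh\to\infty$ and $Nh\ge\log M$.
Let $g$ have bounded variation and vanish outside $[-1,1]$.
With probability tending to one, for all $t\in I$ and $v\in[2n]$,
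\begin{align}
\sum_\ell g(x_\ell)&=Nh\int g(x)f(t+hx)\,dx+O\big(\sqrt{Nh\log M}\big),\label{eq:design}\\
\sum_\ell g(x_\ell)\,\xi_{v\ell}&=O\big(\sqrt{Nnh\log(nM)}\big),\label{eq:noise}
\end{align}
where the implied constants depend only on $f$ and $g$.
\end{lemma}

\begin{proof}
On $[-1,1]$, $g$ is a difference of two bounded nonnegative monotone functions.
Each such function $g_0$ equals $\int_0^{\max g_0}\mathbf 1\{g_0>y\}\,dy$, and its level sets are intervals.
By linearity, it suffices to prove both bounds simultaneously for the indicators of all subintervals of $[-1,1]$.
The sums then run over $\{\ell:T_\ell\in J\}$, where $J$ is an interval of length at most $2h$ in $I_h=I+[-h,h]$.

Let $Z(J)$ count the times in $J$.
Each $J$ lies between two intervals with endpoints in $N^{-1}\mathbb Z$, the inner one possibly empty, whose lengths differ by at most $2/N$.
Their expected counts are $O(Nh)$ and differ by $O(1)$.
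Only $O(M^2)$ such grid intervals occur.
Apply Bernstein's inequality to each, with $x$ a large multiple of $\sqrt{Nh\log M}$.
Since $\log M\le Nh$, each failure probability is at most $2M^{-3}$.
A union bound and the monotonicity of $Z$ give \eqref{eq:design}.

Now condition on times in this event.
Each $J$ contains $O(Nh)$ of them, so $I_h$ contains $O(M)$, and there are $O(M^2)$ distinct sets $\{\ell:T_\ell\in J\}$.
For each such set and each $v$, the sum in \eqref{eq:noise} is a centered sum of $O(Nnh)$ independent Bernoulli variables.
Hoeffding's inequality, with $x$ a large multiple of $\sqrt{Nnh\log(nM)}$, gives failure probability at most $2(nM)^{-3}$.
A union bound over the $O(nM^2)$ sums gives \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Lemma \ref{lem:sums} for the functions $K(x)$, $|K(x)|$ and $xK(x)$.
Take $N$ large and fix $t\in I$.
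All implied constants depend only on $a,b,f,K$.

\emph{The weights.}
The window $[t-h,t+h]$ crosses at most one endpoint of $[a,b]$, $K$ is even, and $f$ is Lipschitz on $[a,b]$.
Hence $\int K(x)f(t+hx)\,dx\ge\kappa f(t)-O(h)$.
For $c_0$ large, \eqref{eq:design} therefore gives
\begin{equation}
\label{eq:weights}
\sum_\ell K(x_\ell)\gtrsim Nh,\qquad \sum_\ell|w_\ell|\lesssim1,\qquad |m(t)|\le h\sum_\ell|w_\ell|\lesssim h .
\end{equation}
If $t\in[a+h,b-h]$, then $\int xK(x)f(t+hx)\,dx=O(h)$ because $K$ is even.
Applying \eqref{eq:design} to the numerator of $m(t)=h\sum_\ell x_\ell K(x_\ell)/\sum_\ell K(x_\ell)$ gives \eqref{eq:offset}.

\emph{The bias.}
Fix $i\ne j$ and let $\eta=\alpha_i^*+\beta_j^*$.
On $[a,b]$ we have $|\dot\eta|,|\ddot\eta|\le2C$, and $|\eta|\le\log Q$ because $1/\sigma'(\eta)=2+e^\eta+e^{-\eta}$.
These bounds imply Landau's inequality $\dot\eta^2\lesssim C\log Q$.
Indeed, Taylor's formula gives $|\dot\eta|\le2\lambda^{-1}\log Q+C\lambda$ for $0<\lambda\le(b-a)/2$.
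Take $\lambda=\sqrt{(\log Q)/C}$ if this is in range.
Otherwise $C\lesssim\log Q$, and $\dot\eta^2\le4C^2$ suffices.

Set $\theta^\circ=\theta^*(t)+m(t)\dot\theta^*(t)$ and $\eta^\circ=\alpha_i^\circ+\beta_j^\circ=\eta(t)+m(t)\dot\eta(t)$.
Suppose $w_\ell\ne0$.
Then $\eta(T_\ell)-\eta^\circ$ equals $\dot\eta(t)\{T_\ell-t-m(t)\}+O(Ch^2)$, and its square is $O(h^2\sup\dot\eta^2)$.
Expanding $\sigma$ at $\eta^\circ$ gives
\[
\sigma(\eta(T_\ell))=\sigma(\eta^\circ)+\sigma'(\eta^\circ)\dot\eta(t)\{T_\ell-t-m(t)\}+O(Ch^2\log Q).
\]
By the definition of $m(t)$, the middle term has weighted average zero.
Hence
\begin{equation}
\label{eq:bias}
\sum_\ell w_\ell\,\sigma(\eta(T_\ell))=\sigma(\alpha_i^\circ+\beta_j^\circ)+O(Ch^2\log Q).
\end{equation}

\emph{Conclusion.}
By \eqref{eq:bias}, each row or column sum of $\bar A(t)$ differs from that of $(\sigma(\alpha_i^\circ+\beta_j^\circ))$ by $\sum_\ell w_\ell\xi_{v\ell}+O(nCh^2\log Q)$, for the corresponding $v$.
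By \eqref{eq:noise} and \eqref{eq:weights}, this is at most $(n-1)c\varepsilon$ in absolute value, for a constant $c$.
Also $|\eta^\circ-\eta(t)|\lesssim Ch\to0$, so $\sigma'(\eta^\circ)\ge1/(2Q)$ by \eqref{eq:logistic}.
Since $Q\varepsilon\to0$, Lemma \ref{lem:cube} applies with $\theta=\theta^\circ$, $P=\bar A(t)$, $q=2Q$ and $\delta=c\varepsilon$.
It gives existence, uniqueness and \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:printed}]
By \eqref{eq:bandwidth}, $\varepsilon=O(r\log Q)$, so Theorem \ref{thm:main} applies.
The triangle inequality in both directions, together with $B_I\lesssim Ch\to0$, gives \eqref{eq:exact}.
The equivalence and (ii) follow.
For (i), \eqref{eq:offset} gives $B_I\lesssim Ch^2+C\sqrt{h\log(M)/N}$, and
\[
C\sqrt{\frac{h\log M}{N}}=\sqrt n\,Ch\sqrt{\frac{\log M}{Nnh}}=Ch^2\sqrt{\frac{\log M}{Nh^3}} .
\]
Under any of the three conditions in (i), this is $O(Q^3r)$.
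\end{proof}

\end{document}
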